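\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Source Estimation with Sparse Observations:\\ The Minimax Error, and Bounded Error\\ down to the Epidemic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the source of a heterogeneous susceptible-infected-recovered (SIR) process on a tree can be located from a sample of the nodes infected at time $t$. Every node has at least $g$ children, infection probabilities are at least $q$, and recovery probabilities are at most $p$. Zhu and Ying proved that the Jordan center of the sample has bounded error if $gq>1$. For unknown link and node parameters, we prove a lower bound that holds for all estimators. At a fixed sampling rate, the minimax error is $O(1)$ if $gq>1$, is $\frac12\log_2\log t+O(1)$ if $gq=1$, and is linear in $t$ if $gq<1$. Without recovery, the Jordan center attains it up to an additive constant for all $g$ and $q$. For $p<1$ we also find exactly which vanishing sampling rates allow bounded error. For known parameters and bounded degrees, we give a new estimator whose error is bounded whenever $gq+(1-p)(1-q)>1$, which is the epidemic threshold. It works at a sampling rate within a constant factor of the rate needed to see any infected node in the slowest model.
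\end{abstract}

\section{Introduction}

This paper asks how well the origin of a rumor or an epidemic can be recovered when links differ in speed and few infected nodes are reported. Zhu and Ying \cite{ZY} gave the following guarantee for the heterogeneous SIR model on an infinite tree. Suppose that each node has at least $g$ children, that each infection probability is at least $q$, that $gq>1$, and that the sampling is unbiased. Then, with probability $1-\epsilon$, the Jordan center of the reported nodes is within distance $d_\epsilon$ of the source, however large the outbreak is \cite[Theorem 2]{ZY}.

The condition $gq>1$ lets the infection advance one hop in every time slot forever. It can be much stronger than the condition for an outbreak. If recovery probabilities are at most $p$, an infinite outbreak has positive probability as soon as
\[
\rho:=gq+(1-p)(1-q)>1 .
\]
For example, $g=4$, $q=0.1$ and $p=0.2$ give $gq=0.4$ and $\rho=1.12$. Without recovery, $\rho>1$ for every $q>0$. We treat the whole range $\rho>1$, and we allow the sampling rate $\delta$ to decay exponentially in the observation time $t$.

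Our first result concerns estimators that, like the Jordan center, do not know the individual parameters. We bound the error of the Jordan center for all $\rho>1$, and we bound the error of every such estimator from below. Without recovery and at a fixed sampling rate, the two bounds differ by an additive constant. For every $p<1$, they show that bounded error is possible if and only if $gq>1$ and $\delta\ge t^{-O(1)}(gq)^{-t}$.

Our second result removes the condition $gq>1$ by using the parameters. On trees of bounded degree, a weighted center of the reports has bounded error for every $\rho>1$ and every $\delta\ge C\rho^{-t}$. The parameters may vary arbitrarily from link to link, subject only to the bounds $q$ and $p$.

\subsection{Related Works}
Besides \cite{ZY}, guarantees on trees are known for the homogeneous SIR model with a complete snapshot \cite{ZY16}, for the susceptible-infected (SI) model with identically distributed delays on regular and random trees \cite{SZ,KL}, and for the homogeneous independent cascade model \cite{Ber}. Pattathil, Karamchandani and Shah \cite{PKS} proved persistence of the Jordan center in the homogeneous discrete SI model, again under $gq>1$. Luo, Tay and Leng \cite{LTL14} identified the Jordan center as the source of the most likely infection path under partial observations.

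The works closest to our lower bound concern sources that hide. In \cite{LTL16}, the source chooses deterministic delays to move the Jordan center away from itself. The Jordan center is called minimax there because it minimizes the largest distance to an infected node. In \cite{Fan}, a specially designed spreading protocol conceals the source. Our bound concerns all estimators in the ordinary stochastic model, where no link is slower than $q$.

Several tools are borrowed. The idea of finding two fast subtrees near the source comes from \cite{ZY16,ZY}. Infection times in a homogeneous tree form a branching random walk. Its exponential growth rates are due to Biggins \cite{Big}, and its critical $\log_2\log t$ lag is due to Bramson \cite{Bra}; see also \cite{DH}. We prove the versions that we need. Our weighted center is related to centroid estimators \cite{SZ,KL}, and its analysis adapts the Malthusian martingale of a branching process \cite{Ner}. To our knowledge, the lower bound, the resulting optimality of the Jordan center, and the bounded-error guarantee for arbitrary heterogeneous parameters with $gq\le1$ are new.

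\section{A Heterogeneous SIR Model}
We use the model of \cite{ZY} on a locally finite tree. The source $v^*$ is infected at time $0$. In each later slot, an infected node $u$ first infects each susceptible neighbor $x$ with probability $q_{ux}$, and then recovers with probability $p_u$. A node neither transmits nor recovers in the slot in which it is infected. Recovery is permanent, and all trials are independent. The SI model is the case $p_u\equiv0$.

Root the tree at $v^*$. Write $|x|=d(v^*,x)$ for the depth of $x$, and $T_x$ for the subtree of $x$ and its descendants. The \emph{variables of node $u$} are an infectious period $I_u$ and a contact time $G_{ux}$ for each child $x$. They are independent and geometric on $\{1,2,\dots\}$ with parameters $p_u$ and $q_{ux}$, where $I_u=\infty$ if $p_u=0$. The \emph{delay} of $x$ is $G_{ux}$ if $G_{ux}\le I_u$, and is $\infty$ otherwise. The infection time $\tau_x$ is the sum of the delays on the path to $x$, so $\tau_x\ge|x|$. Node $x$ is infected at time $t$ if $\tau_x\le t<\tau_x+I_x$. The epidemic \emph{dies out} if only finitely many $\tau_x$ are finite.

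Fix an integer $g\ge2$, $q\in(0,1)$ and $p\in[0,1]$. Put $r=(1-p)(1-q)$, and assume throughout that $\rho=gq+r>1$. A model is \emph{admissible} if every node has at least $g$ children, all $q_{ux}\ge q$, and all $p_u\le p$. The \emph{slowest model} has equality everywhere. In it, a delay equals $k$ with probability $qr^{k-1}$. A node therefore infects $\mu=gq/(1-r)$ children on average, and $\rho>1$ is equivalent to $\mu>1$. Let $\pi>0$ be the survival probability of the slowest model, and in that model let
\[
N_t(h)=\#\{x:\ |x|\ge h,\ \tau_x\le t\}.
\]
In any admissible model, we can select $g$ children of each node and couple the variables so that their delays are at most those of the slowest model.

\section{Problem Formulation}
We observe a set $Y$ of \emph{reports}, which is a subset of the nodes infected at time $t$. A sampler is \emph{$(M,\eta)$-unbiased} if, conditionally on the epidemic, each set of $M$ infected nodes contains a report with probability at least $1-\eta$. An unbiased sampler in the sense of \cite{ZY} has this property for every $\eta>0$, with some $M=M(\eta)$. Under \emph{$\delta$-sampling}, infected nodes are reported independently with probability $\delta\in(0,1]$, and we can take $M=\lceil\delta^{-1}\log(1/\eta)\rceil$.

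A \emph{Jordan center} is a node $v$ that minimizes $e(v)=\max_{y\in Y}d(v,y)$. Ties may be broken arbitrarily.

An estimator $\hat v$ \emph{succeeds with radius $D$} if either $Y\ne\emptyset$ and $d(\hat v,v^*)\le D$, or $Y=\emptyset$ and the epidemic dies out. If it succeeds with probability at least $1-\epsilon$ and $\epsilon<\pi$, then $\Pr(Y\neq\emptyset)\ge\pi-\epsilon$. Hence
\[
\Pr\big(d(\hat v,v^*)>D\mid Y\ne\emptyset\big)\le\epsilon/(\pi-\epsilon),
\]
which is the form of guarantee used in \cite{ZY}.

Fix $\epsilon\in(0,1)$. Let $R^J(t,\delta)$ be the least radius with which the Jordan center succeeds with probability at least $1-\epsilon$ in every admissible model under $\delta$-sampling. The \emph{minimax error} $R^*(t,\delta)$ is the least radius for which some estimator does so. That estimator may be randomized, and may know the unrooted tree, $t$, $\delta$, $g$, $q$ and $p$. It does not know the individual $q_{ux}$ and $p_u$. Thus $R^*\le R^J$.

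Finally, let $u_t^\delta(h)$ be the probability of a report at depth at least $h$ in the slowest \emph{SI} model, that is, with $p=0$. Define
\[
\Lambda(t,\delta)=\min\{s\in\{0,\dots,t\}:\ u_t^\delta(t-s)\ge1/2\},\qquad \min\emptyset=\infty .
\]
This is the median lag of the farthest report behind depth $t$. It is nonincreasing in $\delta$, and $\Lambda(t,1)\le t$.

Constants may depend on $g,q,p,\epsilon$. Any further dependence is stated.

\section{Main Results}

\subsection{Main result 1: The minimax error and the optimality of the Jordan center}

\begin{thm}\label{th:upper}
For each $b\in(0,1)$ there is $C=C(b)$ with the following property. Let $0\le s\le t$, and consider any admissible model and any $(M,\eta)$-unbiased sampler.

(i) If $\Pr(N_t(t-s)\ge CM)\ge b$, then the Jordan center succeeds with radius $s/2+C$ with probability at least $1-\epsilon-2\eta$.

(ii) If only $\Pr(N_t(t-s)\ge1)\ge b$, the same holds for $t\ge C$, with $C=C(b,M)$.
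\end{thm}

If $gq>1$, the links of delay one form a supercritical branching process. Part (ii) then applies with $s=0$ and $p=1$, which recovers \cite[Theorem 2]{ZY}. (For $t<C$, the error is at most $t$.)

\begin{thm}\label{th:minimax}
There is a constant $C\ge1$ such that the following hold.

(i) For all $t$ and $\delta$,
\[
R^*(t,\delta)\ \ge\ \tfrac12\min\big\{t,\ \Lambda(t,\min\{1,C\delta\})\big\}-C .
\]
This holds even on the $(g+1)$-regular tree, with no recovery and all $q_{ux}\in\{q,1\}$.

(ii) If $p=0$, then $R^J(t,\delta)\le\frac12\Lambda(t,\delta/C)+C$ for all $t$ and $\delta$.

(iii) If $p=0$ and $\delta$ is fixed, then $R^*(t,\delta)$ and $R^J(t,\delta)$ both equal $\frac12\Lambda(t,1)+O(1)$ as $t\to\infty$.
\end{thm}

The two theorems rest on three observations.

1) An epidemic that does not die early starts many independent subtrees near the source. Two of them contain reports at depth at least about $t-s$, and no report is deeper than $t$. This confines the Jordan center to depth about $s/2$.

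2) Suppose that an SI process is given a head start, but no node $x$ may be infected before time $|x|$. By memorylessness, the result is \emph{exactly} a mixture of SI models with infection probabilities $q$ and $1$.

3) With suitable head starts, sources at mutual distance about $\Lambda$ produce the same reports with high probability. No estimator can be close to all of them.

The next corollary gives explicit rates, with recovery allowed. Let $H$ be the binary entropy in nats. For $p<1$, the function
\[
\psi_p(\sigma)=H(\sigma)+(1-\sigma)\log(gq)+\sigma\log\big((1-p)(1-q)\big)
\]
increases from $\log(gq)$ to $\log\rho$ on $[0,r/\rho]$.

\begin{cor}\label{cor:rates}
Let $t\to\infty$ and $\delta=\delta_t$. Let $R$ denote either $R^*(t,\delta)$ or $R^J(t,\delta)$.

(a) Let $gq>1$, $p<1$ and $\lambda=\max\{1,-\log(\delta(gq)^t)\}$. If $\lambda=o(t)$, then
\[
R=(1+o(1))\frac{\lambda}{2\log(t/\lambda)}+O(1).
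\]

(b) If $gq=1$ and $\delta$ is fixed, then $R=\frac12\log_2\log t+O(1)$.

(c) Let $\delta=e^{-\beta t+o(t)}$, where $\beta\ge0$ and $\log(gq)<\beta<\log\rho$. Let $\sigma_p>0$ be the least root of $\psi_p(\sigma)=\beta$. Then
\[
\sigma_0/2-o(1)\le R/t\le\sigma_p/2+o(1).
\]
This includes $gq<1$ with fixed $\delta$.

(d) If $p<1$, then $R=O(1)$ if and only if $gq>1$ and $\delta\ge t^{-O(1)}(gq)^{-t}$.
\end{cor}

\subsection{Main result 2: An $O(1)$ bound down to the epidemic threshold}
Now suppose that the parameters are known and that all degrees lie between $g+1$ and $\Delta$. Put $d_u=\deg(u)-1$, and give each directed link the weight
\begin{equation}\label{eq:weight}
w_{ux}=\frac{\rho-(1-p_u)(1-q_{ux})}{d_u\,q_{ux}} .
\end{equation}
Let $w(y,x)$ be the product of the weights on the path from $y$ to $x$, with $w(y,y)=1$. For neighbors $v$ and $y$, let $T_y^{-v}$ be the component containing $y$ after $v$ is removed. Its \emph{reported mass} is
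\[
Z(v,y)=\sum_{x\in Y\cap T_y^{-v}}w(y,x).
\]
The \emph{score} of $v$ is the second largest of the values $Z(v,y)$ over its neighbors $y$. A \emph{weighted center} is a node of maximum score in the subtree spanned by $Y$. It uses neither $t$ nor the sampling rate.

\begin{thm}\label{th:weighted}
For all $\Delta$ and $\kappa$ there is $C=C(\Delta,\kappa)$ with the following property. Consider an admissible model with degrees in $[g+1,\Delta]$, and an $(M,\eta)$-unbiased sampler such that
\begin{equation}\label{eq:dom}
\Pr(S\subseteq Y\mid\text{epidemic})\le(\kappa/M)^{|S|}\quad\text{for every finite set }S .
\end{equation}
If $\rho^t\ge CM$, then the weighted center succeeds with radius $C$ with probability at least $1-\epsilon-4\eta$.
\end{thm}

Condition (\ref{eq:dom}) is vacuous for $\kappa=M$, so every unbiased sampler of \cite{ZY} is covered. For $\delta$-sampling it holds with $\kappa=1+\log(1/\eta)$, so it suffices that $\delta\rho^t$ exceeds a constant. This rate is optimal up to that constant. Indeed, $\E N_t(0)=O(\rho^t)$ by Lemma \ref{lem:mart} below, so the slowest model has no report with probability tending to one if $\delta\rho^t\to0$.

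The proof has three steps.

1) The weights (\ref{eq:weight}) make the weighted size of the epidemic grow at the same rate $\rho$ in every branch, whatever the parameters of that branch.

2) Hence some node near the source has score at least of order $\rho^t/M$.

3) A branch rooted at depth $n$ has grown for at most $t-n$ slots. High moments show that all deep branches are too light to compete.

\subsection{Computing the Weighted Center}
The masses satisfy
\[
Z(v,y)=\mathbf 1\{y\in Y\}+\sum_{x\sim y,\ x\ne v}w_{yx}Z(y,x).
\]
One inward and one outward pass over the subtree spanned by $Y$ give all scores. The number of arithmetic operations is linear in the size of that subtree.

\subsection{Discussion: The Cost of Robustness}
Theorem \ref{th:weighted} makes two assumptions that \cite{ZY} does not: known parameters and bounded degrees. When $gq\le1$, neither can be dropped. For the first, this is Corollary \ref{cor:rates}(d), whose lower bound holds on a regular tree. For the second, we prove the following.

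\begin{prop}\label{prop:hub}
Let $gq\le1$, $q_{ux}\equiv q$, $p_u\equiv0$ and $\delta=1$. For every $D$ and all large $t$, there is a tree of minimum degree $g+1$ on which every estimator, even one that knows the parameters, has error larger than $D$ with probability more than $\epsilon$ for some source.
\end{prop}

\section{Proofs}
We use the following standard facts on Galton--Watson processes with finite offspring variance \cite{Har}. In the supercritical case, the generation sizes divided by their means are bounded in $L^2$. In the critical case with positive variance, there is $c>0$ such that the height is at least $n$ with probability at least $c/n$, and the total size is at least $n$ with probability at least $c/\sqrt n$, for all $n\ge1$. We also use the Paley--Zygmund inequality $\Pr(X\ge\E X/2)\ge(\E X)^2/(4\E X^2)$ for $X\ge0$.

\subsection{Proof of Theorem \ref{th:upper}}

\begin{lemma}[Early growth]\label{lem:early}
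For $K\ge2$ and $\gamma>0$ there is $L=L(K,\gamma)$ such that, in every admissible model, a sequential exploration ends with probability at least $1-\gamma$ in one of two outcomes.

(A) The epidemic dies out and never passes depth $L$.

(B) There are $K$ nodes $z_i$ with $\tau_{z_i}\le L$ whose subtrees are disjoint and contain no revealed variable.
\end{lemma}

\begin{proof}
Start with $v^*$ in a queue. At each step, remove a node, reveal its variables, and insert its children of finite delay. If there are more than $K$ of them, insert only $K$ with the smallest delays. Stop when the queue is empty or has at least $K$ nodes.

The numbers of infected children dominate i.i.d.\ variables $\xi_i$ of mean $\mu>1$. If we have not stopped after $n$ steps, then $1+\sum_{i\le n}(\xi_i-1)<K$. Choose $n$ so that this has probability at most $\gamma/2$.

Consider the probability that a given step inserts a child of delay larger than $\ell$. If the removed node has at most $n_0$ children, it is at most $n_0(1-q)^\ell$. Otherwise it is at most $\Pr(\Bin(n_0,q)<K)$, since fewer than $K$ children must have delay one. Choose $n_0$ and then $\ell$ so that both bounds are at most $\gamma/(2n)$. The lemma holds with $L=n\ell$.
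\end{proof}

The count $N_t(h)$ includes recovered nodes, which cannot be reported. The next lemma deals with this.

\begin{lemma}[Currently infected nodes]\label{lem:current}
Let $c_0=\pi(\mu-1)/(4g)$. For each $b>0$ there is $m_0$ with the following property. Suppose $m\ge m_0$ and $\Pr(N_n(h)\ge m)\ge b$. Then, in any admissible model and for any $n'\ge n$, with probability at least $b/2$ there are at least $c_0m$ nodes of depth at least $h$ that are infected at time $n'$.
\end{lemma}

\begin{proof}
Restrict to a $g$-ary subtree coupled with the slowest model. Reveal the variables at depths less than $h$, and put the nodes of depth $h$ with finite infection time in a queue. At each step, remove a node of least infection time, reveal its variables, and insert its children of finite delay. If $N_n(h)\ge m$, this runs for at least $m$ steps, and the first $m$ removed nodes have infection time at most $n$. Stop after $m$ steps.

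The exceptional events below have probability $o(1)$ as $m\to\infty$, uniformly in the model, $n$ and $h$. By the law of large numbers, outside such an event, $m$ steps insert at least $(\mu+1)m/2$ nodes. At least $(\mu-1)m/2$ inserted nodes then remain in the queue. Their subtrees are disjoint and unexplored, so each independently starts an infinite chain of infections with probability at least $\pi$. Outside a second exceptional event, at least $\pi(\mu-1)m/4$ of them do.

Extend each such chain back to the parent of its first node. That parent has depth at least $h$ and infection time at most $n$. The last node of the extended chain with infection time at most $n'$ transmits after time $n'$, so it is infected at time $n'$. Two extended chains can share only the added parent, so each node is counted at most $g$ times.
\end{proof}

\begin{lemma}[Position of the center]\label{lem:geom}
A Jordan center $v$ is either $v^*$ or has a report in $T_v$. If two reports of depth at least $h$ have their last common ancestor at depth at most $L$, then $|v|\le(t-h+1)/2+L$.
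\end{lemma}

\begin{proof}
Let $v\ne v^*$ have parent $v'$. Reports outside $T_v$ are within $e(v)-1$ of $v'$. Since $e(v')\ge e(v)$, some report $y\in T_v$ has $d(v',y)\ge e(v)$. As $|y|\le t$, this gives $e(v)\le t-|v|+1$. On the other hand, for at least one of the two given reports, its last common ancestor with $v$ has depth at most $L$. Hence $e(v)\ge|v|+h-2L$.
\end{proof}

\emph{Part (i).} Choose $K$ with $\Pr(\Bin(K,b/2)<2)\le\epsilon/2$, and take $L=L(K,\epsilon/2)$ from Lemma \ref{lem:early}. If $C>2g^L$, the hypothesis forces $t\ge L$. Put $h=(t-s-L)_+$. Mapping each node of depth at least $L$ to its ancestor $L$ levels up gives
\[
N_t(t-s)\le2g^LN_{t-L}(h).
\]
The factor $2$ covers the fewer than $g^L$ nodes of smaller depth, which are counted only if $h=0$. Therefore $\Pr(N_{t-L}(h)\ge m)\ge b$ for $m=\lceil CM/(2g^L)\rceil$. Take $C$ so large that $m\ge m_0$ and $c_0m\ge M$ for all $M\ge1$.

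In outcome (A), Lemma \ref{lem:geom} gives success with radius $L$. In outcome (B), apply Lemma \ref{lem:current} to each $T_{z_i}$, with $n=t-L$ and $n'=t-\tau_{z_i}$. With probability at least $1-\epsilon/2$, two of these subtrees each contain $M$ nodes of depth at least $h$ that are infected at time $t$. With probability at least $1-2\eta$, both sets contain a report. Lemma \ref{lem:geom} then bounds the error by $(s+3L+1)/2$.

\emph{Part (ii).} Let $C_1$ be the constant of part (i) for $b\pi/2$. On survival, $N_\ell(0)\to\infty$. So we can choose $\ell$ with $\Pr(N_\ell(0)\ge C_1M)\ge\pi/2$. Let $t\ge\ell$ and $h=(t-s-\ell)_+$. If $N_t(t-s)\ge1$, some node of depth exactly $h$ has infection time at most $t-\ell$. The latter event depends only on variables at depths less than $h$. Using the subtree of one such node, we get $\Pr(N_t(h)\ge C_1M)\ge b\pi/2$. Now apply part (i). \hfill$\square$

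\subsection{Proof of Theorem \ref{th:minimax}}
All models in this subsection are SI models.

\begin{lemma}[Exact simulation of a head start]\label{lem:sim}
Let $\mathcal H$ be a finite subtree of the $(g+1)$-regular tree, and let $v\in\mathcal H$. Fix integers $0\le\tau_y\le d(v,y)$ for $y\in\mathcal H$. For $x\notin\mathcal H$, put $\tau_x=\tau_y+G_x$, where $y$ is the neighbor of $x$ toward $\mathcal H$ and the $G_x$ are i.i.d.\ geometric with parameter $q$. Then the law of
\[
\{x:\ \tau_x\le t,\ d(v,x)\le t\}
\]
is a mixture of the laws of the infected set at time $t$ in SI models with source $v$ and all $q_{ux}\in\{q,1\}$.
\end{lemma}

\begin{proof}
Root the tree at $v$, and work in a finite ball that contains $\mathcal H$ and has radius at least $t$. The set in question is $\{x:\tau'_x\le t\}$, where $\tau'_x=\max\{\tau_x,|x|\}$. Let
\[
\mathcal C=\mathcal H\cup\{x:\tau_x<|x|\}.
\]
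The quantity $\tau_x-|x|$ does not decrease from a parent to a child outside $\mathcal H$. Hence $\mathcal C$ is a subtree containing $v$.

Condition on $\mathcal C$ and on the values of $\tau$ in $\mathcal C$. This fixes $G_x$ for $x\in\mathcal C\setminus\mathcal H$. For each $x\notin\mathcal C$ with parent $y\in\mathcal C$, it imposes
\[
G_x\ge m_x:=|x|-\tau_y\ge1 .
\]
It imposes nothing else, so the remaining $G_x$ stay independent.

On a link inside $\mathcal C$, the increment of $\tau'$ is $1$. On a link leaving $\mathcal C$, it is $\tau_x-|y|=G_x-m_x+1$, which is geometric with parameter $q$ by memorylessness. On every other link it is $G_x$. Also $\tau'_v=0$. Thus, conditionally, $\tau'$ has the law of the infection times in the SI model with infection probability $1$ inside $\mathcal C$ and $q$ elsewhere.
\end{proof}

\begin{lemma}[Reports beyond the median]\label{lem:tail}
For every $\gamma>0$ there is an integer $\ell=\ell(\gamma)$ such that the following holds. If $\delta'=\min\{1,g^\ell\delta\}$ and $s=\min\{t,\Lambda(t,\delta')\}$, then
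\[
\sum_{j=0}^t u_{t-j}^\delta(t-s+1+\ell)\le\gamma .
\]
\end{lemma}

\begin{proof}
Choose $L$ so that four given grandchildren of the root are all infected by time $L$ with probability at least $0.9$. Since $u_n^\delta(h)$ is nondecreasing in $n$,
\begin{equation}\label{eq:double}
u_{n+L}^\delta(h)\ge0.9\big(1-(1-u_n^\delta(h))^4\big)\ge\min\{2u_n^\delta(h),1/2\}.
\end{equation}
The last inequality holds because the middle expression is increasing and concave in $u_n^\delta(h)$, and exceeds $1/2$ at $1/4$.

Take $\ell=iL$ with $L2^{-i}\le\gamma$, and put $h=t-s+1+\ell$. Passing to ancestors gives $N_{t+\ell}(h)\le g^\ell N_t(h-\ell)$. As $u_n^\delta(h)=1-\E(1-\delta)^{N_n(h)}$, we obtain
\[
u_{t+\ell}^\delta(h)\le u_t^{\delta'}(t-s+1)<1/2 .
\]
Iterating (\ref{eq:double}) gives $u_{t-j}^\delta(h)\le2^{-1-i-\lfloor j/L\rfloor}$. The sum over $j$ is at most $L2^{-i}$.
\end{proof}

\emph{Part (i).} Choose $K$ with $2/K<1-\epsilon$, and $k$ with $g^k\ge K$. Take $\ell$ and $s$ from Lemma \ref{lem:tail} with $\gamma=K^{-2}$, and put
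\[
D=\lfloor(s-\ell)/2\rfloor-k .
\]
We show that $R^*>D$, and may assume $D\ge0$.

Fix a node $o$ of the $(g+1)$-regular tree. Take $K$ distinct paths of length $k$ from $o$, and extend each by $D$ links. Call the endpoints $v_1,\dots,v_K$. The balls of radius $D$ around them are disjoint. Let $\mathcal H$ be the union of the paths, and put $\tau_y=D+k-d(o,y)$ for $y\in\mathcal H$. Then $0\le\tau_y\le d(v_i,y)$ for every $i$.

Extend $\tau$ as in Lemma \ref{lem:sim}, and let $Y$ be a $\delta$-sample of $\{x:\tau_x\le t\}$. Put $Y_i=\{x\in Y:d(v_i,x)\le t\}$. By Lemma \ref{lem:sim}, $Y_i$ is distributed as the reports in a mixture of admissible models with source $v_i$.

If $Y_i\ne Y$ for some $i$, then some report has distance at least $t+1-2(D+k)\ge t-s+1+\ell$ from $\mathcal H$. For each $j$, at most $K$ nodes $y\in\mathcal H$ have $\tau_y=j$. Each has at most $g$ neighbors outside $\mathcal H$. Hence
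\[
\Pr(Y_i\ne Y\text{ for some }i)\le K\sum_{j=0}^tu_{t-j}^\delta(t-s+1+\ell)\le1/K .
\]
Run any estimator $\hat v$ on all the $Y_i$ with the same internal randomness. When all $Y_i$ equal $Y$, at most one index has $d(\hat v(Y_i),v_i)\le D$. Therefore
\[
\sum_{i=1}^K\Pr\big(d(\hat v(Y_i),v_i)\le D\big)\le2 .
\]
For some $i$, the success probability is thus less than $1-\epsilon$. The same is true for at least one fixed model in the corresponding mixture.

\emph{Part (ii).} Suppose $s=\Lambda(t,\delta/C)$ is finite. For any $n>0$,
\[
1/2\le u_t^{\delta/C}(t-s)\le\Pr(N_t(t-s)\ge n)+n\delta/C .
\]
So $\Pr(N_t(t-s)\ge C/(4\delta))\ge1/4$. For large $C$, Theorem \ref{th:upper}(i) applies with $b=1/4$, $\eta=\epsilon/4$, $M\le(1+\log(4/\epsilon))/\delta$, and $\epsilon/2$ in place of $\epsilon$.

\emph{Part (iii).} The lower bound follows from part (i) and the monotonicity of $\Lambda$. The upper bound is Theorem \ref{th:upper}(ii) with $s=\Lambda(t,1)$ and $b=1/2$. \hfill$\square$

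\subsection{Proof of Corollary \ref{cor:rates}}
We obtain the upper bounds from Theorem \ref{th:upper} with $M=O(1/\delta)$, and the lower bounds from Theorem \ref{th:minimax}(i). In the slowest SI model, a node of depth $n$ is infected by time $t$ with probability $\Pr(\Bin(t,q)\ge n)$. Summing over nodes, and using $\sum_{i\le n}g^i\le2g^n$, gives
\begin{equation}\label{eq:first}
u_t^\delta(t-s)\le2\delta\sum_{j\le s}\binom tj(gq)^{t-j}(1-q)^j .
\end{equation}
In the slowest SIR model, let $Q(n,s)$ count the nodes of depth $n$ with $\tau_x\le n+s$, and let $\nu(n,s)=\E Q(n,s)$. Counting the delay sequences of total $t$ gives, for $s<t$,
\begin{equation}\label{eq:mean}
\nu(t-s,s)\ge\binom{t-1}{s}(gq)^{t-s}r^s .
\end{equation}

\emph{Part (a).} Requiring the first delay to be one shows that $\nu(n,s)\ge gq\,\nu(n-1,s)$. In particular $\nu(n,s)\ge1$. Suppose that two counted nodes $x,y$ have their last common ancestor at depth $k<n$. Let $y'$ be the ancestor of $y$ at depth $k+1$. The delays from $y'$ to $y$ sum to at most $n-k-1+s$, and they are independent of $\tau_x$. Thus
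\[
\E Q(n,s)^2\le\nu(n,s)\Big(1+g\sum_{k<n}\nu(n-k-1,s)\Big)\le\Big(1+\frac g{gq-1}\Big)\nu(n,s)^2 .
\]
By Paley--Zygmund, $\Pr(N_t(t-s)\ge\nu(t-s,s)/2)\ge b$ for a constant $b>0$.

Put $F_a(s)=s\log(at/s)$. For $1\le s<t$ and a constant $c>0$, (\ref{eq:mean}) and (\ref{eq:first}) give
\[
\nu(t-s,s)\ge(gq)^te^{F_c(s)},\qquad u_t^\delta(t-s)\le2\delta(gq)^te^{F_e(s)} .
\]
Let $s_*=\lambda/\log(t/\lambda)$, and fix $\gamma\in(0,1)$ and $a>0$. Then $F_a((1\pm\gamma)s_*)=(1\pm\gamma+o(1))\lambda$. Also, $F_a'\to\infty$ uniformly on $(0,2s_*+2]$.

For $s=\lceil(1+\gamma)s_*\rceil+1$ we get $F_c(s)-\lambda\to\infty$. Hence $\delta\nu(t-s,s)\to\infty$, and $R^J\le s/2+O(1)$.

Now take $s=\lfloor(1-\gamma)s_*\rfloor-1$. There is nothing to prove unless $s\ge1$. In that case, for large $t$, we have $\lambda>1$ and so $\delta(gq)^t=e^{-\lambda}$. Since $F_e(s)-\lambda\to-\infty$, we get $\Lambda(t,\min\{1,C\delta\})>s$, and $R^*\ge s/2-O(1)$. The $O(1)$ terms do not depend on $\gamma$, so we may let $\gamma\to0$.

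\emph{Part (b), lower bound.} This argument needs only $gq\le1$. In the slowest SI model, let $a(n,s)$ be the probability that the subtree of a given child of the root contains a node $x$ with $|x|=n$ and $\tau_x\le n+s$. It is nonincreasing in $n\ge1$, and $a(n,-1)=0$. For $n\ge2$, write $a'=a(n-1,s)$ and condition on the first contact attempt:
\[
a(n,s)=(1-q)a(n,s-1)+q\big(1-(1-a')^g\big)\le a(n,s-1)+a'-qa'^2 .
\]
Here we used $1-(1-a')^g\le ga'-a'^2$. We claim that, with $A=3/q$,
\begin{equation}\label{eq:crit}
a(n,s)\le B:=An^{-2^{-s}}\qquad(n\ge1,\ s\ge0).
\end{equation}
Use induction on $n+s$. We may assume $B<1$, so that $n\ge2$, and also $a'>B$. The induction hypothesis gives $a(n,s-1)\le B^2/A$ and $a'\le B(1+2/n)\le B+2B^2/A$. Thus $a(n,s)\le B+3B^2/A-qB^2=B$.

Since $u_t^1(t-s)\le g\,a(t-s,s)$, it follows that $\Lambda(t,1)\ge\log_2\log t-O(1)$.

\emph{Part (b), upper bound.} Here $p<1$, because $\rho>1$. Let $f_s=\Pr(Q(t,s)\ge1)$. The cluster $\mathcal K$ of the root formed by links of delay one is a critical Galton--Watson tree, so $f_0\ge c/t$.

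Condition on $\mathcal K$, which is finite. It has $(g-1)|\mathcal K|+1$ outgoing links, so at least $|\mathcal K|/2$ of its nodes have one. Pick one such link for each of these nodes. Independently, each picked link has delay two with probability $(1-p)q$. Its lower endpoint then has, with probability $f_{s-1}$, a descendant $t$ levels below that is infected within $t+s-1$ further slots. If both happen, $Q(t,s)\ge1$. Therefore
\[
f_s\ge\Pr(|\mathcal K|\ge1/f_{s-1})\big(1-e^{-(1-p)q/2}\big)\ge c_1\sqrt{f_{s-1}}
\]
for a constant $c_1\in(0,1)$. By induction, $f_s\ge c_1^2(c/t)^{2^{-s}}$. For $s=\lceil\log_2\log t\rceil$, this is bounded below by a positive constant. As $\Pr(N_t(t-s)\ge1)\ge f_s$, Theorem \ref{th:upper}(ii) applies.

\emph{Part (c).} For $0<\sigma<\sigma_0$ and $s=\lfloor\sigma t\rfloor$, the right side of (\ref{eq:first}) is at most $2\delta(t+1)e^{t\psi_0(\sigma)}$. This tends to zero even with $C\delta$ in place of $\delta$, which proves the lower bound.

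For the upper bound, take a rational $\sigma\in(\sigma_p,r/\rho)$ and $\beta'\in(\beta,\psi_p(\sigma))$. By (\ref{eq:mean}) and Stirling's formula, there is $t_0$ with $\sigma t_0$ an integer and $\nu((1-\sigma)t_0,\sigma t_0)\ge e^{\beta't_0}>1$. Define the offspring of a node to be its descendants $(1-\sigma)t_0$ levels below that are infected at most $t_0$ slots after it. This is a supercritical Galton--Watson process with bounded offspring. With probability bounded below, its generation $k=\lfloor t/t_0\rfloor$ has at least $e^{\beta't_0k}/2$ nodes, a number much larger than $1/\delta$. These nodes have infection time at most $t$ and depth at least $(1-\sigma)t-t_0$. Apply Theorem \ref{th:upper}(i), and let $\sigma\downarrow\sigma_p$.

\emph{Part (d).} Sufficiency is part (a) with $\lambda=O(\log t)$. If $gq\le1$, the lower bound in part (b) holds for every $\delta$. Finally, let $gq>1$ and $\lambda/\log t\to\infty$ along a subsequence. The bound of Theorem \ref{th:minimax}(i) is nonincreasing in $\delta$, so we may increase $\delta$ to replace $\lambda$ by $\min\{\lambda,\sqrt t\}$. The proof of part (a) shows that this bound diverges along the subsequence. \hfill$\square$

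\subsection{Proof of Theorem \ref{th:weighted}}
Since $\rho>1$, $p_u\le p$ and $q_{ux}\ge q$, the numerator in (\ref{eq:weight}) satisfies
\[
q_{ux}\le\rho-(1-p_u)(1-q_{ux})\le gq+(1-p)(q_{ux}-q)\le gq_{ux}.
\]
Therefore
\begin{equation}\label{eq:wb}
1/\Delta\le1/d_u\le w_{ux}\le g/d_u\le1 .
\end{equation}
We also need an elementary inequality. If finitely many numbers $\xi_i\in[0,B]$ have sum $S$, then
\begin{equation}\label{eq:fact}
(S-kB)_+^k\le\sum_{i_1,\dots,i_k\text{ distinct}}\xi_{i_1}\cdots\xi_{i_k}.
\end{equation}
To see this, sum over the indices one at a time. Each sum omits fewer than $k$ terms.

\begin{lemma}[A common growth rate]\label{lem:mart}
Run the epidemic in a branch $T_y^{-v}$, with $y$ infected at time $0$. Let $V_n$ be the sum of $w(y,x)$ over the nodes infected at time $n$, and let $U_n$ be the same sum over the nodes with $\tau_x\le n$. There are constants $c_2>0$ and $C_k$ such that, for all $n\ge0$ and all integers $k\ge1$,
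\[
\Pr(V_n\ge\rho^n/2)\ge c_2,\qquad\|U_n\|_k\le C_k\rho^n .
\]
\end{lemma}

\begin{proof}
Call a link from $u$ to a child $x$ \emph{active} if $u$ is infected and $x$ is susceptible. Let $W_n$ be the sum of $w(y,u)/d_u$ over the links active at time $n$. A newly infected node $x$ has $d_x$ active links, so it contributes exactly $w(y,x)$. Hence
\[
W_0=1,\qquad W_n\le V_n,\qquad U_n\le\sum_{j\le n}W_j .
\]
Consider a link $(u,x)$ that is active at time $n$. With probability $q_{ux}$, it is replaced in the next slot by links of total contribution $w(y,u)w_{ux}$. With probability $(1-q_{ux})(1-p_u)$, it stays active. Otherwise it disappears. By (\ref{eq:weight}), its expected contribution to $W_{n+1}$ is $\rho\,w(y,u)/d_u$. So, with $\mathcal F_n$ the history up to time $n$,
\[
\E[W_{n+1}\mid\mathcal F_n]=\rho W_n .
\]
Group these contributions by the node $u$. Given $\mathcal F_n$, the groups are independent, and each lies in $[0,g]$ by (\ref{eq:wb}). Thus (\ref{eq:fact}) gives
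\[
\E[(W_{n+1}-kg)_+^k\mid\mathcal F_n]\le(\rho W_n)^k .
\]
It follows that $\|W_{n+1}\|_k\le\rho\|W_n\|_k+kg$, and so $\|W_n\|_k\le(1+kg/(\rho-1))\rho^n$. Summing proves the bound on $U_n$. Since $\E W_n=\rho^n$, Paley--Zygmund proves the bound on $V_n$.
\end{proof}

\begin{lemma}[Sampling a weighted set]\label{lem:sample}
Condition on the epidemic, and give some infected nodes weights in $[0,1]$ with total $V$. With probability at least $1-2\eta$, an $(M,\eta)$-unbiased sampler reports total weight at least $(V/M-1)/2$.
\end{lemma}

\begin{proof}
Sort the nodes by decreasing weight, and cut the list into blocks of $M$. Let $S$ be the sum of the least weights of the complete blocks. The first block weighs at most $M$. Each later block weighs at most $M$ times the least weight of the preceding one. So $V\le M+MS$.

Each complete block has no report with probability at most $\eta$. By Markov's inequality, such blocks account for more than half of $S$ with probability at most $2\eta$. Otherwise the reported weight is at least $S/2$.
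\end{proof}

Choose $K$ with $\Pr(\Bin(K,c_2)<2)\le\epsilon/3$, and take $L=L(K,\epsilon/3)$ from Lemma \ref{lem:early}. Choose an integer $k$ with $\rho^k\ge2\Delta$, and put
\[
\theta=\frac{\rho^t}{8M(\Delta\rho)^L}.
\]
If $C$ is large, the assumption $\rho^t\ge CM$ gives $\theta\ge2k$. In particular, $t\ge L$ and $\rho^{t-L}\ge4M$.

\emph{Step 1: a large score exists.} In outcome (A), the subtree spanned by $Y$ lies within depth $L$, so the estimator succeeds with radius $L$.

In outcome (B), apply Lemma \ref{lem:mart} to each $T_{z_i}$ with $n=t-\tau_{z_i}$. With probability at least $1-\epsilon/3$, two of these subtrees, say $T_{z_1}$ and $T_{z_2}$, have infected weight at least $\rho^{t-L}/2$, with weights measured from their roots. By Lemma \ref{lem:sample}, with probability at least $1-4\eta$, both have reported weight at least $\rho^{t-L}/(8M)$.

Let $v$ be the last common ancestor of $z_1$ and $z_2$, and let $y_1\ne y_2$ be its children toward them. By (\ref{eq:wb}), $w(y_i,z_i)\ge\Delta^{-L}$. Hence $Z(v,y_i)\ge\theta$ for $i=1,2$, and $v$ has score at least $\theta$.

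\emph{Step 2: all deep nodes have smaller scores.} Let $y$ have depth $n$, where $1\le n\le t$, and let $y'$ be its parent. Let $U$ be the sum of $w(y,x)$ over $x\in T_y$ with $\tau_x\le t$. Since $\tau_y\ge n$, Lemma \ref{lem:mart} gives $\|U\|_k\le C_k\rho^{t-n}$. By (\ref{eq:fact}) with $B=1$, and by (\ref{eq:dom}),
\[
\E\big[(Z(y',y)-k)_+^k\mid\text{epidemic}\big]\le(\kappa U/M)^k .
\]
As $\theta-k\ge\theta/2$, Markov's inequality yields
\[
\Pr(Z(y',y)\ge\theta)\le C'\rho^{-nk}\le C'(2\Delta)^{-n},\qquad C'=\big(16\kappa C_k(\Delta\rho)^L\big)^k .
\]
There are at most $\Delta^n$ nodes at depth $n$, and no report is deeper than $t$. Choose $D\ge L$ with $C'2^{-D}\le\epsilon/3$. With probability at least $1-\epsilon/3$, every $y$ of depth larger than $D$ has $Z(y',y)<\theta$.

A node has at most one neighbor that is not its child. Its score is therefore at most the largest mass of a child branch. So every node of depth at least $D$ has score less than $\theta$.

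Together, the two steps give success with radius $D$ with probability at least $1-\epsilon-4\eta$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:hub}}
Join a hub $o$ to the roots of $N\ge g+1$ copies of the $g$-ary tree. Let $v_1,\dots,v_N$ be the copies of one node at distance $D+1$ from $o$. Let the source be $v_J$, with $J$ uniform. An estimator with error at most $D$ must identify $J$.

The law of $\tau_o$ depends on neither $N$ nor $t$. For fixed $s$, the probability that an infected node of branch $J$ is at distance at least $t-s$ from $v_J$ is at most $(g+1)a(t-s,s)$. By (\ref{eq:crit}), this tends to zero. Hence, with probability tending to one as $t\to\infty$, uniformly in $N$, the hub is infected and all infected nodes of branch $J$ are within distance $t-\tau_o$ of it.

On this event, condition on $J$, on $\tau_o$, and on the infected pattern of branch $J$. The other branches are independent. Each shows the same pattern with probability at least some $c(t)>0$: it suffices that the links into the nodes of the pattern have delay one, and that the links leaving it have delay larger than $t$. So, for any $m$, if $t$ and then $N$ are large, at least $m$ branches share the pattern of branch $J$ with probability close to one.

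The joint law of $J$ and the snapshot is invariant under permutations of the branches. Branches with equal patterns thus have equal posterior probability of containing the source. The probability of identifying $J$ while at least $m$ branches share its pattern is therefore at most $1/m$. Taking $m>2/(1-\epsilon)$ makes the average success probability less than $1-\epsilon$. \hfill$\square$

\section{Conclusion}
With unknown heterogeneous parameters, the condition $gq>1$ of Zhu and Ying is necessary for any estimator to have bounded error. Without recovery and at a fixed sampling rate, the Jordan center is minimax optimal up to an additive constant on both sides of this condition. With known parameters and bounded degrees, the weighted center has bounded error throughout the range $\rho>1$, at the smallest possible order of sampling rate.

Two questions remain open. When $p>0$, the constants $\sigma_0$ and $\sigma_p$ in Corollary \ref{cor:rates}(c) differ, so we determine only the order of the minimax error there. Also, our lower bound uses links with infection probability one, as the model of \cite{ZY} permits. We do not know the minimax error when infection probabilities are bounded away from one.

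\end{document}
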